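\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vn}{{\boldsymbol{\nu}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On Sharpness of Neural Network Error Bounds via Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goebbels showed by counterexamples that Jackson-type bounds for neural
networks with one hidden layer are sharp up to a logarithmic factor if the
activation function is the logistic function or a truncated power. This paper
gives a short, self-contained proof of his sharpness theorems. VC dimension
estimates, and the real algebraic geometry behind them, are replaced by the
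fact that the trace of a stochastic matrix does not exceed its rank. The rank
is bounded by counting monomials. One argument covers the sup-norm and all
$L^p$-norms, and it yields a counterexample that works in all of them at once.
\end{abstract}

\section{Introduction}

Given an activation function $\sigma:\R\to\R$, networks with $d$ inputs and
$n$ neurons in a single hidden layer compute the functions in
\[
 \M_n:=\Big\{\vx\mapsto\sum_{i=1}^n a_i\sigma(\vw_i\cdot\vx+c_i):
 a_i,c_i\in\R,\ \vw_i\in\R^d\Big\}.
\]
In what follows, $\sigma$ is the logistic function or a truncated power,
\begin{equation}\label{act}
 \sigma(x)=\frac1{1+e^{-x}}\qquad\text{or}\qquad
 \sigma(x)=(\max\{0,x\})^k,\quad k\in\N.
\end{equation}

In \cite{Goebbels}, Goebbels bounded the distance from a function to $\M_n$ in
terms of its $r$th modulus of smoothness at $n^{-1/d}$. His main result is
that such bounds cannot be improved on any generalized Lipschitz class, apart
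from a logarithmic factor. It consists of \cite[Theorem 3.3]{Goebbels} for the
logistic function and the sup-norm on the unit cube, and
\cite[Theorem 3.4]{Goebbels} for both types (\ref{act}) and $L^p$-norms on the
unit ball. The proofs import three results: a VC dimension estimate of
Bartlett and Williamson \cite{BW}, lower bounds in $L^p$ of Maiorov and Meir
\cite{MM}, and a non-linear uniform boundedness principle \cite{GoebbelsUni}
that goes back to Dickmeis, Nessel and van Wickeren \cite{DNW}. The first two
depend in turn on estimates for the number of sign patterns of real
polynomials, as established by Warren \cite{Warren} with tools of real
algebraic geometry.

Other ways to lower bounds in $L^p$ are due to Maiorov and Ratsaby \cite{MR},
to Achour et al.\ \cite{Achour}, who use a packing inequality of Mendelson,
and to Siegel \cite[Theorem 5]{Siegel}, who uses the Sauer--Shelah lemma. Each
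of them requires a bound on the VC dimension, or on a related dimension, as
input. Recent lower bounds for networks, e.g.\ in \cite{YangShi,Zhang}, are
also based on these dimensions.

The proof given here needs none of these results, and it does not count the
sign patterns of a network. In Section \ref{secrank}, we associate a
stochastic matrix with any attempt to approximate all sign vectors on a grid.
Good approximation makes its trace large, whereas few neurons make its rank
small. The resulting estimate holds in the $\ell^1$-norm, so that no case
distinction with respect to $p$ is necessary. It also persists if a fixed
function is added to all targets. In Section \ref{secsharp}, we can therefore
choose the terms of a lacunary series one after another, without having to
approximate the earlier terms. The sum of the series is the counterexample of
Theorem \ref{main}, which contains both theorems of Goebbels.

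Several ingredients are borrowed. R\'onyai, Babai and Ganapathy \cite{RBG}
replaced algebraic geometry by a dimension count for products of polynomials
in order to bound the number of zero patterns. Section \ref{secrank} can be
seen as a metric counterpart of their idea. The inequality between trace and
rank is standard. It is used to bound dimensions in communication problems,
see e.g.\ \cite{Rico} and cf.\ Nayak's bound \cite{Nayak}. The substitution
that makes logistic neurons rational on a grid is that of \cite{BW}, and
half-spaces are counted with an argument of Chow \cite{Chow}. Sums of bumps
with varying signs are the usual test functions, and shifted grids are also
used in \cite{Siegel}. The lacunary series is a gliding hump as in
\cite{DNW,GoebbelsUni}. What appears to be new is the matrix of Lemma
\ref{latrace} and its use in place of VC dimension.

\section{Notation and Rank Estimates}\label{secrank}

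Let $\Omega\subset\R^d$ be non-empty, bounded and open, with measure
$|\Omega|$. We write $\|\cdot\|_{p,\Omega}$ for the norm of $L^p(\Omega)$,
$1\le p<\infty$, and for the sup-norm if $p=\infty$. For $f\in C(\R^d)$ and
$r\in\N$ put
\[
 E(\M_n,f)_{p,\Omega}:=\inf_{g\in\M_n}\|f-g\|_{p,\Omega},\qquad
 \Delta_\vn^rf(\vx):=\sum_{j=0}^r(-1)^{r-j}\binom rj f(\vx+j\vn).
\]
The modulus $\omega_r(f,\delta)_{p,\Omega}$ is the supremum, over
$|\vn|\le\delta$, of the $p$-norm of $\Delta^r_\vn f$ on the set of those
$\vx$ for which the segment from $\vx$ to $\vx+r\vn$ lies in $\Omega$. Without
further indices,
$\omega_r(f,\delta):=\sup\{|\Delta_\vn^rf(\vx)|:\vx\in\R^d,\ |\vn|\le\delta\}$.
By H\"older's inequality,
\begin{equation}\label{holder}
\begin{aligned}
 \omega_r(f,\delta)_{p,\Omega}&\le|\Omega|^{1/p}\,\omega_r(f,\delta),\\
 E(\M_n,f)_{1,\Omega}&\le|\Omega|^{1-1/p}\,E(\M_n,f)_{p,\Omega}.
\end{aligned}
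\end{equation}
The set $\M_n$ is closed under multiplication by scalars and under affine
changes of the variable $\vx$.

For an integer $m\ge2$ let $Z:=\{0,\dots,m-1\}^d$. This grid has $N:=m^d$
points. By $S:=\{-1,1\}^Z$ we denote the set of its $2^N$ sign vectors, and
$\|y\|_1:=\sum_{\vz\in Z}|y_\vz|$ for $y\in\R^Z$.

\begin{lemma}[Distance to Sign Vectors]\label{latrace}
Let a vector $y^s\in\R^Z$ be given for each $s\in S$, and let $R$ be the rank
of the matrix
\begin{equation}\label{matrix}
 K(s,t):=\prod_{\vz\in Z}\big(1+t_\vz y^s_\vz+(y^s_\vz)^2\big),
 \qquad s,t\in S.
\end{equation}
Then
\[
 \frac1{2^N}\sum_{s\in S}\|y^s-s\|_1\ge\frac34\Big(N\ln\frac32-\ln R\Big).
\]
\end{lemma}

\begin{proof}
The positive function
\[
 q(x):=\frac{1+x+x^2}{2(1+x^2)}
\]
satisfies $q(x)+q(-x)=1$. Hence $P(s,t):=\prod_{\vz}q(t_\vz y_\vz^s)$ defines
a matrix with positive entries and row sums one, so its eigenvalues have
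modulus at most one. The rows of $P$ are positive multiples of those of $K$.
Thus at most $R$ eigenvalues, counted with algebraic multiplicity, differ from
zero, and $\operatorname{trace}P\le R$.

On the other hand, $q(1)=\frac34$ and
\[
 |(\ln q)'(x)|=\frac{|1-x^2|}{1+x^2}\cdot\frac1{1+x+x^2}\le\frac43 .
\]
Therefore $q(s_\vz y^s_\vz)\ge\frac34\exp(-\frac43|y_\vz^s-s_\vz|)$. By
convexity of the exponential function,
\[
 R\ge\sum_{s\in S}P(s,s)
 \ge\Big(\frac34\Big)^N\sum_{s\in S}e^{-\frac43\|y^s-s\|_1}
 \ge\Big(\frac32\Big)^N
 \exp\Big(-\frac43\cdot\frac1{2^N}\sum_{s\in S}\|y^s-s\|_1\Big).
\]
It remains to take logarithms.
\end{proof}

The rank is small if the vectors $y^s$ are produced by small networks.

\begin{lemma}[Rank for Networks]\label{larank}
There is a constant $\gamma>0$, depending only on $\sigma$ and $d$, with the
following property. If $y^s_\vz=g_s(\vz)-v_\vz$ with functions $g_s\in\M_n$
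and a vector $v\in\R^Z$ that does not depend on $s$, then matrix
(\ref{matrix}) has rank $R\le m^{\gamma n}$.
\end{lemma}

\begin{proof}
Let $\theta=(a,\vw,c)\in\R^{d+2}$ be the parameters of one neuron, and let $L$
be the dimension of the space spanned by the functions (with $0^0:=1$)
\[
 \pi_\kappa(\theta):=\prod_{\vz\in Z}
 \big(a\,\sigma(\vw\cdot\vz+c)\big)^{\kappa_\vz},\qquad \kappa\in\{0,1,2\}^Z.
\]
Insert $y_\vz=\sum_{i=1}^na_i\sigma(\vw_i\cdot\vz+c_i)-v_\vz$ into
$\prod_\vz(1+t_\vz y_\vz+y_\vz^2)$ and expand. The result is a linear
combination of products
$\pi_{\kappa^{(1)}}(\theta_1)\cdots\pi_{\kappa^{(n)}}(\theta_n)$, with
coefficients that depend only on $t$ and $v$. These products span a space of
dimension at most $L^n$. Column $t$ of $K$ is obtained by evaluating the
linear combination at the parameters of the networks $g_s$. Hence $R\le L^n$.

Let $D:=2kNm+1$, where $k:=1$ for the logistic function. Since
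$D\le m^{d+k+2}$, it suffices to show that $L\le D^{2d+3}$.

\emph{Logistic function.} With $\xi_0:=e^{-c}$ and $\xi_j:=e^{-w_j}$ we have
$\sigma(\vw\cdot\vz+c)=1/G_\vz$, where
$G_\vz:=1+\xi_0\xi_1^{z_1}\cdots\xi_d^{z_d}$. Thus all $\pi_\kappa$ can be
written over the common denominator $\prod_\vz G_\vz^2$. The numerators
$\prod_\vz a^{\kappa_\vz}G_\vz^{2-\kappa_\vz}$ are polynomials of degree less
than $D$ in each of the variables $a,\xi_0,\dots,\xi_d$. Hence $L\le D^{d+2}$.

\emph{Truncated powers.} Let $A(\theta):=\{\vz\in Z:\vw\cdot\vz+c\ge0\}$. Such
a set $A=A(\theta)$ is determined by its cardinality and the sum of its
elements. Indeed, if $A'\subset Z$ has the same cardinality and the same sum,
then
\[
 \sum_{\vz\in A'\setminus A}(\vw\cdot\vz+c)
 =\sum_{\vz\in A\setminus A'}(\vw\cdot\vz+c)\ge0.
\]
Every summand on the left is negative, so $A'\subset A$, and then $A'=A$. The
cardinality and the $d$ components of the sum belong to $\{0,\dots,D-1\}$.
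Therefore the parameter space splits into at most $D^{d+1}$ parts on which
$A(\theta)$ is constant. On each part, every $\pi_\kappa$ is a polynomial of
degree less than $D$ in each of the $d+2$ components of $\theta$. Hence
$L\le D^{d+1}D^{d+2}$.
\end{proof}

\section{Sharpness due to Rank Estimates}\label{secsharp}

We fix $r\in\N$ and abbreviate
\[
 \varphi_n:=\big(n(1+\log_2n)\big)^{-r/d},\qquad Q:=(0,1)^d,\qquad
 c_0:=2^{-d-2}.
\]
Let $\psi:\R^d\to[0,1]$ be an infinitely differentiable function with compact
support in $Q$ that equals one on $U:=[\frac14,\frac34]^d$. The next lemma
shows that an arbitrary function can be moved away from $\M_n$ by adding small
copies of $\psi$ with suitable signs.

\begin{lemma}[Resonance Functions]\label{lares}
There is a constant $C$, depending only on $\sigma$, $d$ and $r$, such that
for every $n\in\N$ and every $F\in C(\R^d)$ there exists $h\in C(\R^d)$ with
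$|h|\le1$,
\[
 \omega_r(h,\delta)\le C\min\Big\{1,\frac{\delta^r}{\varphi_n}\Big\}
 \text{ for all }\delta>0,\qquad\text{and}\qquad
 E(\M_n,F+h)_{1,Q}\ge c_0 .
\]
\end{lemma}

\begin{proof}
Fix $B\ge2$ so large that $15\gamma(2+\ln(2B))\le B$. Put
$T:=n(1+\log_2n)\le n^2$ and use the grid $Z$ with
$m:=\lceil BT^{1/d}\rceil$. Then $m\le2BT^{1/d}\le2Bn^2$, and so
\begin{equation}\label{choice}
 \gamma n\ln m\le\gamma(2+\ln(2B))\,T\le\frac{BT}{15}\le\frac N{15}.
\end{equation}
We select $h$ among the functions
\[
 h_s(\vx):=\sum_{\vz\in Z}s_\vz\,\psi(m\vx-\vz),\qquad s\in S.
\]
The summands have disjoint supports. Thus $|h_s|\le1$, and the derivatives of
order $r$ are bounded by a constant times $m^r\le(2B)^r/\varphi_n$. This gives
the estimate of the modulus for every $s$.

Now let $g_s\in\M_n$, $s\in S$, be arbitrary. For fixed $\vu\in U$, the
function $h_s$ takes the value $s_\vz$ at $(\vz+\vu)/m$. By affine invariance
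of $\M_n$, Lemma \ref{larank} applies to $y^s_\vz:=(g_s-F)((\vz+\vu)/m)$.
Lemma \ref{latrace}, (\ref{choice}) and $\ln\frac32>\frac25$ then yield
\[
 \frac1{2^N}\sum_{s\in S}\ \frac1{m^d}\sum_{\vz\in Z}
 \Big|(g_s-F-h_s)\Big(\frac{\vz+\vu}m\Big)\Big|
 \ge\frac34\Big(\frac25-\frac1{15}\Big)=\frac14 .
\]
We integrate over $\vu\in U$. As the cubes $(\vz+U)/m$ are disjoint subsets of
$Q$,
\[
 \frac1{2^N}\sum_{s\in S}\|g_s-F-h_s\|_{1,Q}\ge\frac{|U|}4=c_0 .
\]
Taking the infimum over each $g_s$ separately shows that the mean of the
numbers $E(\M_n,F+h_s)_{1,Q}$ is at least $c_0$. So one of them is.
\end{proof}

As in \cite{Goebbels}, smoothness is prescribed by an abstract modulus of
smoothness. This is a continuous, non-decreasing, subadditive function
$\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. For
$0<x\le y$ one has $\omega(y)\le\lceil y/x\rceil\omega(x)$, and thus
\begin{equation}\label{quasi}
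 \frac{\omega(y)}y\le2\,\frac{\omega(x)}x .
\end{equation}

\begin{theorem}[Sharpness in Sup-Norm and $L^p$-Norms]\label{main}
Let $\sigma$ be one of the functions (\ref{act}), let $d,r\in\N$, and let
$\Omega\subset\R^d$ be non-empty, bounded and open. Let $\omega$ be an
abstract modulus of smoothness with
$\lim_{\delta\to0+}\omega(\delta)/\delta=\infty$. Then there is a function
$f_\omega\in C(\R^d)$ such that, simultaneously for all $1\le p\le\infty$,
\[
 \omega_r(f_\omega,\delta)_{p,\Omega}=O(\omega(\delta^r))\qquad(\delta\to0+)
\]
and
\[
 E(\M_n,f_\omega)_{p,\Omega}\ne
 o\bigg(\omega\bigg(\frac1{(n(1+\log_2n))^{r/d}}\bigg)\bigg)
 \qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
For $\delta\to0+$ we have $\omega(\delta)\to0$ and
$\omega(\delta)/\delta\to\infty$. Hence there are indices $n_1<n_2<\dots$ such
that $\varepsilon_j:=\varphi_{n_j}$ and $b_j:=\omega(\varepsilon_j)$ satisfy
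\begin{equation}\label{lacunary}
 b_{j+1}\le\frac{c_0}4\,b_j,\qquad
 \frac{b_{j+1}}{\varepsilon_{j+1}}\ge2\,\frac{b_j}{\varepsilon_j}.
\end{equation}
Starting with $f_0:=0$, let $f_j:=f_{j-1}+b_jh_j$, where $h_j$ is provided by
Lemma \ref{lares} for $n=n_j$ and $F=f_{j-1}/b_j$. Then
$E(\M_{n_j},f_j)_{1,Q}\ge c_0b_j$. The functions $f_j$ converge uniformly to
some $f\in C(\R^d)$, and $|f-f_j|\le2b_{j+1}\le c_0b_j/2$. Consequently,
\begin{equation}\label{lower}
 E(\M_{n_j},f)_{1,Q}\ge\frac{c_0}2\,\omega(\varphi_{n_j})
 \qquad\text{for all }j\in\N.
\end{equation}
Moreover, for every $\delta>0$,
\begin{equation}\label{upper}
 \omega_r(f,\delta)\le C\sum_{j:\,\varepsilon_j\le\delta^r}b_j
 +C\delta^r\sum_{j:\,\varepsilon_j>\delta^r}\frac{b_j}{\varepsilon_j}
 \le6C\,\omega(\delta^r).
\end{equation}
Indeed, by (\ref{lacunary}) each sum is empty or at most twice its largest
term. The terms of the first sum are bounded by $\omega(\delta^r)$, and those
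of the second by $2\omega(\delta^r)/\delta^r$, see (\ref{quasi}).

Finally, choose a cube $\vx_0+\rho Q\subset\Omega$, $\rho>0$, and let
$f_\omega(\vx):=f((\vx-\vx_0)/\rho)$. Then
\[
 \omega_r(f_\omega,\delta)\le6C\lceil\rho^{-r}\rceil\,\omega(\delta^r),\qquad
 E(\M_n,f_\omega)_{1,\Omega}\ge\rho^dE(\M_n,f)_{1,Q}.
\]
Together with (\ref{lower}) and (\ref{holder}), this proves both assertions
for all $p$.
\end{proof}

Theorem 3.3 of \cite{Goebbels} is the case of the logistic function with
$\Omega=Q$ and $p=\infty$. Theorem 3.4 of \cite{Goebbels} is the case of the
unit ball with $p<\infty$.

Although it is no longer needed for these results, the general VC dimension
criterion \cite[Theorem 3.2]{Goebbels} follows from the same series. It
concerns the sup-norm distances $E_n(f)$ from sets $V_n$ of bounded functions
on $[0,1]^d$. These distances are assumed to be absolutely homogeneous and
non-increasing in $n$, with $E_{2n}(f+g)\le E_n(f)+E_n(g)$. For a rate
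$\varphi(n)$ that decreases to zero and all large $n$, the hypotheses provide
an integer $m=O(1/\varphi(n))$ and signs $s_\vz$, $\vz\in\{0,\dots,m\}^d$,
that no function of $V_{4n}$ reproduces at the points $\vz/m$. Then
$h(\vx):=\sum_\vz s_\vz\psi(m\vx-\vz+(\frac12,\dots,\frac12))$ satisfies
$E_{4n}(h)\ge1$, and for every continuous $F$
\[
 2\le E_{2n}(2h)\le E_n(F+h)+E_n(F-h).
\]
Thus $h$ or $-h$ has the properties stated in Lemma \ref{lares}, with $E_n$ as
error and $\varphi(n)^r$ in place of $\varphi_n$. Steps
(\ref{lacunary})--(\ref{upper}) now give a continuous $f$ with
$\omega_r(f,\delta)=O(\omega(\delta^r))$ and
$E_n(f)\ne o(\omega(\varphi(n)^r))$, as the criterion asserts.

\section{Conclusions}

For $0<\alpha<r/d$, Theorem \ref{main} applies to
$\omega(\delta)=\delta^{\alpha d/r}$. It gives a function with
$\omega_r(f_\omega,\delta)_{\infty,\Omega}=O(\delta^{\alpha d})$ whose error
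of best approximation is not $O(n^{-\beta})$ for any $\beta>\alpha$, even in
the $L^1$-norm. So the exponent of the rate $O(n^{-\alpha})$ is optimal
wherever the direct estimates of \cite[Section 2]{Goebbels} provide this rate.

The form of the activation function enters only through the bound on the
dimension $L$ in Lemma \ref{larank}, which concerns a single neuron. This
makes it easy to treat further functions. For example, the ELU function equals
$x$ for $x\ge0$ and a multiple of $e^x-1$ for $x<0$. Where $A(\theta)$ is
constant, the functions $\pi_\kappa$ are then polynomials of degree less than
$D=2Nm+1$ in each of the $2d+3$ variables $a$, $c$, $e^c$, $w_j$, $e^{w_j}$.
Hence $L\le D^{3d+4}$, and Theorem \ref{main} holds for ELU as well.

The logarithmic factor is the same as in \cite{Goebbels}. In the present proof
it stems from the term $\ln m$ in (\ref{choice}). Whether it can be removed is
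not decided here.

\end{document}
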